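# The Reach and the Limits of Prior Weights in Variance Estimation with Gaussian Sub-Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a Gaussian variance under scale invariant quadratic loss when the mean is one of $p$ known candidates. One of the estimators favored by Dukić and Peña averages the sub-model estimators, using posterior probabilities that arise from equal prior weights. We ask how far better weights can take this estimator. With equal weights and suitably placed means, its maximal risk is unbounded as $p$ grows. In contrast, consider any finite set of mean vectors in $\mathbb R^n$ whose minimax risk is below a certain absolute constant. We prove that there are weights, depending on neither the data nor the variance, for which the maximal risk is within an absolute factor of the minimax risk. For IID samples with $n$ above an absolute constant, these weights give risk at most $2/(n+2)+C/n^2$, whatever the number and position of the means. When $p\ge2$, no estimator improves the order of the second term. The factor cannot be reduced to one: for every $n\ge3$ there is a finite set of means for which no weights make the estimator everywhere as good as the best equivariant estimator that ignores the sub-models. The good weights come from a fixed point argument and are not explicit.

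**AMS Subject Classifications:** Primary 62C20, 62F10; Secondary 62C10, 60J65.

**Key Words and Phrases:** Model averaging; dilution priors; minimax risk; hypercontractivity; local lemma.

## 1 Model Averaging and Prior Weights

A parameter shared by several competing sub-models can be estimated by ignoring the sub-models, by selecting one of them, or by averaging over them. Dukić and Peña (2005) compared these strategies for the variance of a normal sample whose mean is one of $p$ known numbers. They proved that selection by maximum likelihood loses its advantage when the means form a fine grid. In their simulations the best weighted estimators showed little such loss, and they gave averaging a slight preference. They also suggested that better chosen priors should improve performance.

Their priors make the sub-model index independent of the variance, and this restriction is the source of the difficulty. The minimax theorem provides nearly least favorable *joint* priors, whose weights may change with the variance. A single weight vector must instead work at all noise levels, although the noise level determines which sub-models can be told apart.

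Earlier work on such priors concerns particular constructions. Moran, Ročková, and George (2019) advocate prior independence of the mean and the variance in regression. De Jonge and van Zanten (2013) obtain efficient inference on the variance when the mean is recovered sufficiently fast. Finocchio and Schmidt-Hieber (2020), whose work is closest to ours, let the mean range over a coordinate subspace of proportional dimension. They show that every fixed proper IID prior on the unknown coordinates leads to inconsistency. They also show that a Gaussian scale mixture restores the parametric rate, up to a logarithm, on compact parameter ranges.

A prior that is good for the mean need not be good for a functional; see Ritov, Bickel, Gamst, and Kleijn (2014) and, for the variance, arXiv:2612.38493. George (2010) proposes ways to dilute the weights of redundant sub-models. For unrestricted means, Bayes rules improving on the best equivariant estimator are given, under various losses, by Brewster and Zidek (1974), Maruyama and Strawderman (2013), and Maruyama (2026). We know of no earlier result that compares fixed weights with the minimax risk for the variance over arbitrary finite sets of means.

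This paper makes that comparison from both sides. Whenever the minimax risk is below an absolute constant, some weights attain it up to an absolute factor. No assumption is made on separation, sparsity or dimension, and the bound is uniform over all variances. On the other hand, already in the model of Dukić and Peña, it can happen that no weights match the estimator that ignores the sub-models.

Section 2 fixes the setting. Section 3 treats equal weights, Section 4 gives the existence theorem, and Section 5 gives the lower bound. Section 6 concludes, and all proofs are in Appendix A.

## 2 Global-Type and Weighted Estimators

Let $X\sim N_n(\mu,tI)$, where $t=\sigma^2>0$ is unknown and $\mu$ belongs to a known set $A\subset\mathbb R^n$ of $p\ge2$ points. The *IID model* of Dukić and Peña is the case $A=\{\mu_1\mathbf 1,\dots,\mu_p\mathbf 1\}$. The risk and the minimax risk are
$$R(\delta;\mu,t)=\mathbf E_{\mu,t}\{\delta(X)/t-1\}^2,\qquad R^*(A)=\inf_\delta\sup_{\mu\in A,\,t>0}R(\delta;\mu,t).$$
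Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

If $\mu$ is known, the minimum risk equivariant estimator is
$$\delta_\mu(x)=|x-\mu|^2/(n+2),$$
with risk $2/(n+2)$. The price of not knowing the sub-model is therefore
$$r(A)=R^*(A)-\frac2{n+2}.$$

**Proposition 2.1** *For every $n$ and every $A$ with $p\ge2$, $r(A)\ge c/n^2$.*

Suppose $A$ lies in an affine subspace of dimension $k<n$, and let $S$ be the squared distance from $X$ to that subspace. The global-type estimator is $\delta_G=S/(n-k+2)$, with constant risk $2/(n-k+2)$. In the IID model, $k=1$ and $\delta_G=\sum(X_i-\bar X)^2/(n+1)$.

For a probability vector $w$ on $A$, the weighted estimator is
$$\delta^w(x)=\sum_{\nu\in A}\pi_\nu(x)\,\delta_\nu(x),\qquad \pi_\nu(x)=\frac{w_\nu|x-\nu|^{-(n+4)}}{\sum_{\nu'\in A}w_{\nu'}|x-\nu'|^{-(n+4)}},\qquad x\notin A.\tag1$$
It is the posterior mean of $t$ under the prior $w\times t^{-3}dt$. Equivalently, it is the generalized Bayes rule for our loss under $w\times dt/t$. With equal weights in the IID model, it is the estimator $\hat\sigma^2_{p,LB4}$ of Dukić and Peña.

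## 3 Equal Weights

The simulations of Dukić and Peña use equally spaced means. The stability in $p$ observed there does not extend to other configurations.

Write $\hat\sigma_i^2=n^{-1}\sum_j(X_j-\mu_i)^2$. Each of their seven limiting Bayes and weighted estimators has the form
$$M\,\frac{\sum_i(\hat\sigma_i^2)^{1-\alpha}}{\sum_i(\hat\sigma_i^2)^{-\alpha}},\qquad M\ge\frac n{n+2},\quad 0<\alpha\le\frac{n+4}2.\tag2$$

**Proposition 3.1** *There is an absolute $p_0$ such that, for all $n\ge3$, all $p\ge p_0$ and every estimator (2), some IID model with $p$ distinct means gives that estimator a maximal risk of at least*
$$c\,\{(p-1)^{2/(n+4)}-1\}^2.$$

For fixed $n$ this bound grows like a power of $p$. It also shows that the rate $1/n$ can be lost once $\log p\gg\sqrt n$. On the same models, $\delta_G$ has risk $2/(n+1)$.

## 4 Comparison with the Minimax Risk

### 4.1 Existence of Good Weights

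We measure the posterior spread of the sub-model estimators around the correct one by
$$D(w;\mu,t)=t^{-2}\,\mathbf E_{\mu,t}\sum_{\nu\in A}\pi_\nu(X)\{\delta_\nu(X)-\delta_\mu(X)\}^2 .$$
By Jensen's inequality, $D$ bounds $t^{-2}\mathbf E_{\mu,t}(\delta^w-\delta_\mu)^2$.

**Theorem 4.1** *There are absolute constants $c_0,C>0$ with the following property. For every $n$ and every finite $A\subset\mathbb R^n$ with $p\ge2$ and $R^*(A)\le c_0$, there is a probability vector $w$ on $A$ such that*
$$\sup_{\mu\in A,\ t>0}D(w;\mu,t)\le C\,r(A).$$

The proof shows that *every* weight vector has a point of its support at which the bound holds for all $t$. The lemma of Knaster, Kuratowski, and Mazurkiewicz (1929) then gives one weight vector for which all points are good.

The good point is found by an induction over scales, modeled on the local lemma of Erdős and Lovász (1975) as used by Peres and Schlag (2010). We localize with functions having small gradient and small Laplacian, which keeps the constants independent of $n$. A geometric antecedent is the theorem of Vol'berg and Konyagin (1988) that every compact subset of $\mathbb R^n$ carries a doubling measure. Its constants depend on the dimension, and it is not used here.

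### 4.2 Consequences for the Risk

**Corollary 4.1** *Under the conditions of Theorem 4.1, its weights satisfy, for all $\mu\in A$ and $t>0$,*
$$R(\delta^w;\mu,t)\le\Big\{\sqrt{2/(n+2)}+\sqrt{Cr(A)}\Big\}^2\le C'R^*(A)$$
*and*
$$\int_t^{4t}\Big\{R(\delta^w;\mu,s)-\frac2{n+2}\Big\}\frac{ds}s\le C'r(A),$$
*where $C'$ is absolute.*

In particular, if $nR^*(A_n)\to2$ along a sequence of models, then $n\sup R(\delta^{w_n})\to2$ for suitable weights. Averaging with fixed weights is thus uniformly efficient whenever any estimator is. In a subspace we also obtain a second-order bound at each value of $t$.

**Corollary 4.2** *There is an absolute $n_0$ such that the following holds. If $n\ge n_0$ and $A$ is a finite subset of an affine subspace of dimension $k$, with $1\le k\le n/2$, then some weights satisfy*
$$\sup_{\mu\in A,\ t>0}R(\delta^w;\mu,t)\le\frac2{n+2}+\frac{Ck}{n^2}.$$

In the IID model, Proposition 2.1 shows that the order $n^{-2}$ is optimal for every configuration. For comparison, the two-step estimator $\min_\nu\delta_\nu$ tends to $S/(n+2)$ as $A$ fills the subspace. Its risk then exceeds $2/(n+2)$ by $k(k+2)/(n+2)^2$.

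## 5 Comparison with the Global-Type Estimator

One might hope that suitable weights always make $\delta^w$ at least as good as $\delta_G$. This fails for a grid with its middle block removed.

**Theorem 5.1** *Fix $n\ge3$, and consider the IID model with candidate means $\{i\in\mathbb Z:N\le|i|\le LN\}$. For every sufficiently large integer $L$ and, given $L$, every sufficiently large integer $N$, the estimators (1) satisfy*
$$\min_w\ \sup_{\mu\in A,\ t>0}R(\delta^w;\mu,t)>\frac2{n+1}\ge R^*(A).$$

Hence the factor multiplying $R^*(A)$ in Corollary 4.1 cannot be one, however large $n$ is.

The obstruction is a conflict between two ranges of the variance. In the limit of a fine grid, domination at small variances forces the weights to be concave on each block. On long blocks, concavity prevents extra weight near the gap from compensating for the missing means. The remaining deficit raises the risk when the standard error of $\bar X$ is much larger than the gap.

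## 6 Concluding Remarks

The results give three conclusions about the weighted estimator (1).

(i) Equal weights offer no protection against a large number of sub-models.

(ii) When the minimax risk is below an absolute constant, a change of weights alone achieves what any estimator can achieve, up to an absolute factor.

(iii) A change of weights cannot always remove that factor, or even match the global-type estimator.

We have not optimized the constants, and Theorem 5.1 does not quantify the excess risk. It remains open whether good weights can be computed efficiently, and whether the second bound of Corollary 4.1 holds pointwise in $t$ for every $A$.

## A Appendix: Proofs

We write $(X_s)_{s\ge0}$ for Brownian motion in $\mathbb R^n$, with filtration $(\mathcal F_s)$, transition density $p_s$, and law $\mathbf P_x$ when started at $x$. Under $\mathbf P_\mu$, $X_t$ has the law of the data. Besides standard martingale inequalities, we use two published results.

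* **Hypercontractivity** (Nelson (1973)). Under $\mathbf P_x$, if $0<t\le y$ and $2\le q\le1+y/t$, then $\|\mathbf E\{g(X_y)\mid\mathcal F_t\}\|_q\le\|g(X_y)\|_2$.
* **The KKM lemma** (Knaster et al. (1929)). Let $K_\mu$, $\mu\in A$, be closed subsets of the simplex of weight vectors. If each $w$ lies in $K_\mu$ for some $\mu$ with $w_\mu>0$, then $\bigcap_\mu K_\mu\neq\emptyset$.

### A.1 Results of Sections 2 and 3

The first lemma uses the differential inequality method of Hodges and Lehmann (1951).

**Lemma A.1** *Fix $\mu$, and let $\delta$ have finite risk at $(\mu,t)$ for all $t$. Put $u=\log t$, $B(u)=\mathbf E(\delta-\delta_\mu)/t$ and $d_\mu(u)=\mathbf E(\delta-\delta_\mu)^2/t^2$. Then*
$$R(\delta;\mu,t)-\frac2{n+2}=d_\mu(u)+\frac{4B'(u)}{n+2}.\tag3$$
*If the left side is at most $\rho>0$ for all $t$, then the integral of $d_\mu$ over any interval of length $\log4$ is at most $2\rho+8\sqrt\rho/(n+2)$.*

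**Proof of Lemma A.1:** Differentiating the normal density gives
$$B'=\frac{n+2}{2t}\,\mathbf E\{(\delta-\delta_\mu)(\delta_\mu/t-1)\}.$$
Expanding the square in the risk gives (3). Since $d_\mu\ge B^2$, the risk bound implies $4B'/(n+2)\le\rho-B^2$. A value of $B$ below $-\sqrt\rho$ would force $B$ to explode in finite forward time, and a value above $\sqrt\rho$ in finite backward time. Hence $|B|\le\sqrt\rho$. Now integrate (3). ∎

**Proof of Proposition 2.1:** Take distinct $\mu,\nu\in A$, a number $\rho>\max\{r(A),0\}$, and an estimator with maximal risk at most $2/(n+2)+\rho$. For $|\mu-\nu|^2\le t\le4|\mu-\nu|^2$,
$$d_\mu+d_\nu\ge\frac1{2t^2}\int(\delta_\mu-\delta_\nu)^2\min\{p_t(x-\mu),p_t(x-\nu)\}\,dx\ge\frac c{(n+2)^2}.$$
Indeed, $(n+2)(\delta_\mu-\delta_\nu)=\langle2x-\mu-\nu,\nu-\mu\rangle$, so the integral is one-dimensional. Lemma A.1 gives $\rho\ge c/n^2$, and the result follows by letting $\rho$ decrease. ∎

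**Proof of Proposition 3.1:** Let $t=1$ and let the true mean be $0$. First place the other $p-1$ means at the point $\Delta>0$ given by $1+\Delta^2=(p-1)^{2/(n+4)}$. Then $n\Delta^2\ge\frac{2n}{n+4}\log(p-1)\ge16$ for $p\ge p_0$.

With $Z=\sqrt n\bar X$, the two residual sums of squares are $Q_1=S+Z^2$ and $Q_2=Q_1+n\Delta^2-2\sqrt n\Delta Z$. The event $\{0\le Z\le1,\ S\ge n+2\}$ has probability at least $c$. On it, $Q_2-Q_1\ge n\Delta^2/2$ and $Q_2/Q_1\le1+\Delta^2$. The means at $\Delta$ therefore receive at least half the weight in (2), and the estimator is at least
$$\frac{Q_1+Q_2}{2(n+2)}\ge1+\frac{\Delta^2}8.$$
Its risk is at least $c\Delta^4$. By Fatou's lemma, half this bound persists when the $p-1$ means are distinct and close enough to $\Delta$. ∎

### A.2 Results of Section 4

Put $\varepsilon=\sqrt{r(A)}$, so that $1/n\le C\varepsilon$. By choosing $c_0$ small we may assume that $\varepsilon$ and $1/n$ are below any given absolute constant. Fix an estimator $\delta^*$ with maximal risk at most $2/(n+2)+2\varepsilon^2$. For $j\in\mathbb Z$, define the continuous function
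$$T_j(x)=2^{-j-10}\int_{2^{j+10}}^{2^{j+11}}\Big\{\mathbf E_x\delta^*(X_s)-\frac{ns}{n+2}\Big\}ds .$$
This smoothing turns the risk bound into a bound along the whole Brownian path.

**Lemma A.2** *Let $\mu\in A$ and $0<t\le2^{j+3}$. For an absolute $C_0$, under $\mathbf P_\mu$,*
$$\Big\|\sup_{s\le t}|T_j-\delta_\mu|(X_s)\Big\|_q\le C_02^j\varepsilon\qquad\text{for }2\le q\le2^{j+10}/t,\tag4$$
$$\Big\|\sup_{s\le t}|\delta_\mu(X_s)-s|\Big\|_{100}\le C2^j/\sqrt n.\tag5$$

**Proof of Lemma A.2:** Let $g=\delta^*-\delta_\mu$. Since $\mathbf E_x\delta_\mu(X_s)=\delta_\mu(x)+ns/(n+2)$, the Markov property gives, for $s\le t$,
$$|T_j-\delta_\mu|(X_s)\le2^{-j-10}\int_{2^{j+10}}^{2^{j+12}}\big|\mathbf E_\mu\{g(X_y)\mid\mathcal F_s\}\big|\,dy .$$
By the inequalities of Minkowski, Doob and Nelson, the left side of (4) is at most $2^{-j-9}\int_{2^{j+10}}^{2^{j+12}}\|g(X_y)\|_2\,dy$. Lemma A.1 and the Cauchy–Schwarz inequality bound this by $C_02^j\varepsilon$. For (5), apply Doob's inequality to the martingale $|X_s-\mu|^2-ns$. ∎

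We next define sets that a path rarely leaves at early times and rarely visits at late times. Let
$$F_j=\{|T_j|\le2^j/8\},\qquad\gamma_j(x)=\mathbf P_x\{X\text{ visits }F_j\text{ during }[2^j,2^{j+1}]\},$$
$$\Omega_b=\bigcap_{j\ge b}\big(F_j\cap\{\gamma_j\le1/4\}\big).$$
Each $\gamma_j$ is a Gaussian smoothing of a bounded function. It is therefore continuous, and $\Omega_b$ is closed.

**Lemma A.3** *Let $b\ge2$ and $\mu\in A$.*

*(i) For $1\le t\le2$, $\mathbf P_\mu(X_t\notin\Omega_b)\le C\exp(-c2^b)$.*

*(ii) For $l\ge b$,*
$$2^{-l}\int_{2^l}^{2^{l+1}}\mathbf P_\mu\{X\text{ visits }\Omega_b\text{ during }[\tau,\tau+2]\}\,d\tau\le6(5/8)^{l-b}.$$

**Proof of Lemma A.3:** (i) Let $j\ge b$. By (4) with $q=2^j$, the probability that $|T_j-\delta_\mu|(X_t)>2^j/16$ is at most $(16C_0\varepsilon)^{2^j}\le2^{-2^j}$. A chi-square tail bound gives $\mathbf P_\mu\{\delta_\mu(X_t)>2^j/16\}\le C\exp(-c2^j)$. These two bounds control $\mathbf P_\mu(X_t\notin F_j)$.

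Let $\Gamma$ be the event that $X$ visits $F_j$ during $[2^j,2^{j+2}]$. By (4) and (5), $\mathbf P_\mu(\Gamma)\le1/64$ when $c_0$ is small. Moreover $\gamma_j(X_t)\le\mathbf P_\mu(\Gamma\mid\mathcal F_t)$, and $\mathbf P_\mu(\Gamma\mid\mathcal F_{2^j})$ is a function of $X_{2^j}$ with $L^2$ norm at most $1/8$. Hypercontractivity with $q=2^{j-1}$ gives $\mathbf P_\mu\{\gamma_j(X_t)>1/4\}\le2^{-q}$. Sum these bounds over $j\ge b$.

(ii) Let $N_l$ be the supremum, over starting points, of the expected number of unit intervals needed to cover $\{s\le2^l:X_s\in\Omega_b\}$. Clearly $N_b\le2^b$.

To bound $N_{l+1}$, the strong Markov property allows us to start in $\Omega_b$. Visits during $[0,2^l]$ contribute at most $N_l$. A visit during $[2^l,2^{l+1}]$ has probability at most $1/4$, and restarting at the first such visit contributes at most $N_l$. Thus $N_{l+1}\le\frac54N_l$, and $N_l\le2^b(5/4)^{l-b}$.

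The visits during $[2^l,3\cdot2^l]$ need at most $2N_l$ unit intervals on average. Each such interval meets $[\tau,\tau+2]$ for a set of $\tau$ of length $3$. ∎

Now fix an arbitrary weight vector $w$. For a scale $j\in\mathbb Z$ and a level $b\ge2$, let
$$E_{j,b}=\Big\{x\in\Omega_{j+b}\setminus A:\ \sum_\nu\pi_\nu(x)\{\delta_\nu(x)-T_{j+b}(x)\}^2>4^j\,2^{60b}\varepsilon^2\Big\}.$$
With $\psi$ a fixed smooth probability density supported in $[1/2,1]$, put
$$h_{j,b}(x)=\int\psi(\tau)\,\mathbf P_x\{X_{2^j(\tau+y)}\in E_{j,b}\text{ for some rational }y\in[0,2]\}\,d\tau .$$
These functions satisfy
$$h_{j,b}(x)\ge\mathbf P_x(X_t\in E_{j,b})\quad\text{for }2^j\le t\le2^{j+1},\qquad|\nabla h_{j,b}|^2+|\Delta h_{j,b}|\le C2^{-j}.\tag6$$
The first bound holds because $\mathbf P_x(X_t\in E,X_s\notin E)\to0$ as $s\to t$, for every Borel set $E$. For the second, rescale to $j=0$ and write $h=\int\psi(\tau)\,p_\tau*g\,d\tau$ with $0\le g\le1$. Then $|\nabla p_\tau*g|\le\tau^{-1/2}$, and the heat equation gives $\Delta h=-2\int\psi'(\tau)\,p_\tau*g\,d\tau$.

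Call a bounded smooth function $V\ge0$ *$i$-regular* if $|\nabla V|^2\le2^{-i}$ and $|\Delta V|\le2^{-i}$. For such $V$ and real $\lambda$, Itô's formula gives
$$\mathbf E_xe^{\lambda\{V(X_s)-V(x)\}}\le\exp\{s2^{-i-1}(\lambda^2+|\lambda|)\}.\tag7$$
The next lemma says that $h_{j,b}$ is small on average, even after the weights are tilted by a regular function.

**Lemma A.4** *Let $V_j\ge V_{j+1}\ge\cdots$, where each $V_i$ is $i$-regular, and put $Z_i=\sum_\nu w_\nu e^{-V_i(\nu)}$. Suppose $Z_{j+l}\le2^{l/20}Z_j$ for all $l\ge0$. Then, for all $b$ above an absolute constant,*
$$\sum_\nu w_\nu e^{-V_j(\nu)}h_{j,b}(\nu)\le C2^{-67b}Z_j .$$

**Proof of Lemma A.4:** By rescaling, take $j=0$. Write $E=E_{0,b}$ and $v=e^{-V_0}$.

*Step 1: a maximal inequality.* Put
$$\ell_\nu=\big|(\delta_\nu-T_b)/\varepsilon\big|^{5/2}\,I\{|\delta_\nu-T_b|>2C_02^b\varepsilon\}.$$
On $E$, Jensen's inequality gives $\sum_\nu\pi_\nu\ell_\nu\ge2^{75b}-(2C_02^b)^{5/2}\ge2^{75b-1}$. The integral $\int_0^\infty s^{-3}p_s(x-\nu)\,ds$ is proportional to $|x-\nu|^{-(n+4)}$. Hence, for $x\in E$,
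$$\sum_\nu w_\nu\int_0^3p_s(x-\nu)\,ds\le C2^{-75b}\sum_\nu w_\nu\ell_\nu(x)\int_0^\infty s^{-3}p_s(x-\nu)\,ds.\tag8$$

We use the last-exit decomposition of classical potential theory. For a finite set $\mathcal Y\subset[0,2]\cap\mathbb Q$ and $y\in\mathcal Y$, let
$$e_y(x)=I\{x\in E\}\,\mathbf E_x\big[v(X_{2-y});\ X_{y'-y}\notin E\text{ for all }y'\in\mathcal Y\text{ with }y'>y\big].$$
Multiply (8) by $e_y(x)$, integrate in $x$, substitute $s=\tau+y$, and sum over $y$. On the left keep only $0<\tau<1$. For fixed $\tau$, the events that $y$ is the last index with $X_{\tau+y}\in E$ are disjoint. Letting $\mathcal Y$ increase to $[0,2]\cap\mathbb Q$, we obtain
$$\sum_\nu w_\nu\int_0^1\mathbf E_\nu[v(X_{\tau+2});\mathcal H_\tau]\,d\tau\le C2^{-75b}\sum_\nu w_\nu\int_{-2}^\infty\mathbf E_\nu[v(X_{\tau+2})M_{\nu,\tau}]\,d\tau.\tag9$$
Here $\mathcal H_\tau$ is the event in the definition of $h_{0,b}$, and
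$$M_{\nu,\tau}=\sup\{s^{-3}\ell_\nu(X_s):\ s>0,\ \tau\le s\le\tau+2,\ X_s\in\Omega_b\},\qquad\sup\emptyset=0.$$

*Step 2: the range $\tau\le2^b$.* By (4), the supremum of $s^{-3}\ell_\nu(X_s)$ over $1\le s\le2^{b+1}$ has $L^2$ norm at most $C2^{5b/2}$.

For $i\ge0$, apply (4) with $t=2^{-i}$ and $q=2^{i+2}$. It shows that $\ell_\nu(X_s)=0$ for all $s\le2^{-i}$, except with probability at most $2^{-2^{i+2}}$. By Hölder's inequality and (4) with $q=10$, the supremum over $[2^{-i-1},2^{-i}]$ has $L^2$ norm at most $C2^{3i}2^{-2^i}2^{5b/2}$. Summing over $i$ gives $\|M_{\nu,\tau}\|_2\le C2^{5b/2}$.

Since $v\le e^{-V_b}$, (7) gives $\|v(X_{\tau+2})\|_2\le Ce^{-V_b(\nu)}$. This range therefore contributes at most $C2^{7b/2}Z_b\le C2^{4b}Z_0$ to the sum on the right of (9).

*Step 3: the range $2^l\le\tau\le2^{l+1}$, where $l\ge b$.* Suppose $s\ge2^l$ and $X_s\in\Omega_b$. At this point both $|T_b|$ and $|T_l|$ are at most $2^l/8$. Treating the cases $\delta_\nu\ge2^l/4$ and $\delta_\nu<2^l/4$ separately gives
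$$|\delta_\nu-T_b|\le3|\delta_\nu-T_l|+2^{-l}(\delta_\nu-s)^2 .$$
By (4), (5) and $1/n\le C\varepsilon$, the supremum of the right side over $s\le2^{l+2}$ has $L^{50}$ norm at most $C2^l\varepsilon$. Thus $\|M_{\nu,\tau}\|_{20}\le C2^{-l/2}$. Also $\|v(X_{\tau+2})\|_{20}\le Ce^{-V_l(\nu)}$ by (7).

The variable $M_{\nu,\tau}$ vanishes unless $X$ visits $\Omega_b$ during $[\tau,\tau+2]$. Apply Hölder's inequality, jointly in $\tau$ and the path, with exponents $20$, $20$ and $10/9$. By Lemma A.3(ii), this range contributes at most
$$C2^{l/2}(5/8)^{0.9(l-b)}Z_l\le C2^{0.55l-0.6(l-b)}Z_0 .$$
The sum over $l\ge b$ is at most $C2^bZ_0$. Hence (9) is at most $C2^{-71b}Z_0$.

*Step 4: removing $v$.* Draw $\nu$ with probabilities $w_\nu v(\nu)/Z_0$, draw $\tau$ from $\psi$, and run $X$ from $\nu$. With $\xi=v(X_{\tau+2})/v(\nu)$, we have shown that $\mathbf E[\xi;\mathcal H_\tau]\le C2^{-71b}$. By (7), $\mathbf E\xi^{-19}\le C$. Hölder's inequality now gives
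$$\mathbf P(\mathcal H_\tau)\le C(2^{-71b})^{19/20}\le C2^{-67b},$$
which is the assertion. ∎

**Lemma A.5** *There is an absolute $b_0$ such that, for every $w$, some $\mu$ with $w_\mu>0$ satisfies $h_{j,b}(\mu)\le2\cdot2^{-62b}$ for all $j\in\mathbb Z$ and all $b\ge b_0$.*

**Proof of Lemma A.5:** Since $A$ is finite, it suffices to find, for each $J$, a point that works for all $j\le J$.

Fix a smooth nondecreasing function $\eta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For integers $a\ge0$ put
$$\varphi_{j,b,a}=\eta\big(2^{a+1}\{2^{62b}h_{j,b}-2+2^{-a}\}\big).$$
Wherever $\varphi_{j,b,a}>0$, we have $2^{62b}h_{j,b}>1$ and $\varphi_{j,b,a'}=1$ for all $a'<a$. By (6),
$$|\nabla\varphi_{j,b,a}|^2+|\Delta\varphi_{j,b,a}|\le C4^{a+62b}2^{-j}.$$
Define the finite sums
$$V_i=\sum_{b\ge b_0}\ \sum_{a\ge0}\ \sum_{j=i+200(a+b)}^{J}\varphi_{j,b,a}.$$
They decrease in $i$ and vanish for $i\ge J$. Summing geometric series shows that $V_i$ is $i$-regular when $b_0$ is large.

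With $Z_i$ as in Lemma A.4, we claim that
$$Z_{i+1}\le2^{1/400}Z_i\qquad\text{for all }i.\tag{10}$$
This is clear for $i\ge J$. Assume it for all indices above $i$. We have
$$Z_{i+1}-Z_i\le\sum_\nu w_\nu e^{-V_{i+1}(\nu)}(V_i-V_{i+1})(\nu),$$
and $V_i-V_{i+1}$ is the sum of the terms $\varphi_{j,b,a}$ with $j=i+200(a+b)\le J$.

Where such a term is positive, $V_{i+1}\ge V_j+a$. This is because the $a$ terms $\varphi_{j,b,a'}$ with $a'<a$ equal one there, and they occur in $V_{i+1}$ but not in $V_j$. The induction hypothesis allows us to use Lemma A.4 at scale $j$. The term's contribution is therefore at most
$$e^{-a}2^{62b}\sum_\nu w_\nu e^{-V_j(\nu)}h_{j,b}(\nu)\le Ce^{-a}2^{-5b}Z_j\le Ce^{-a}2^{-5b}2^{(a+b)/2}Z_{i+1}.$$
The sum over $a\ge0$ and $b\ge b_0$ is at most $C2^{-4b_0}Z_{i+1}$. This proves (10) for a large absolute $b_0$.

It follows that $Z_i\ge2^{-(J-i)/400}$ for $i\le J$. Suppose $h_{j,b}(\mu)>2\cdot2^{-62b}$ for some $j\le J$ and $b\ge b_0$. Then $\varphi_{j,b,a}(\mu)=1$ for every $a$, so $V_i(\mu)\ge|i|/200-O(1)$ as $i\to-\infty$. If this happened at every point of the support of $w$, we would have $Z_i=O(e^{-|i|/200})$, a contradiction. ∎

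**Proof of Theorem 4.1:** Given $w$, take $\mu$ from Lemma A.5. Let $2^j\le t\le2^{j+1}$, and rescale to $j=0$. Put $\Lambda=\sum_\nu\pi_\nu(\delta_\nu-\delta_\mu)^2$, evaluated at $X_t$. If $\Lambda>4\cdot2^{60b}\varepsilon^2$, then
$$X_t\in E_{0,b},\quad\text{or}\quad X_t\notin\Omega_b,\quad\text{or}\quad|T_b-\delta_\mu|(X_t)>2^{30b}\varepsilon .$$
For $b\ge b_0$ each event has probability at most $C2^{-62b}$. This follows from (6), from Lemma A.3(i), and from (4) with $q=3$, respectively. Summing over $b$ gives $\mathbf E_\mu\Lambda\le C\varepsilon^2$.

Thus, for an absolute $C$, every $w$ belongs to
$$K_\mu=\Big\{w':\ \sup_tD(w';\mu,t)\le Cr(A)\Big\}$$
for some $\mu$ with $w_\mu>0$. For $x\notin A$, the probabilities $\pi_\nu(x)$ are continuous on the whole simplex, so $K_\mu$ is closed by Fatou's lemma. The KKM lemma completes the proof. ∎

**Proof of Corollary 4.1:** The first assertion is the triangle inequality in $L^2$. For the second, integrate (3), using $B^2\le d_\mu\le D\le Cr(A)$ and Proposition 2.1. ∎

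**Proof of Corollary 4.2:** Put $m=n-k$. We have $R^*(A)\le2/(m+2)\le c_0$ and $r(A)\le4k/n^2$, so Theorem 4.1 gives weights with $D\le Ck/n^2$.

Regard $g=\delta^w-\delta_G$ as a function of $S\sim t\chi^2_m$ and of the projection of $X$ on the subspace. Integration by parts in $S$ gives
$$R(\delta^w;\mu,t)-\frac2{m+2}=\frac{\mathbf Eg^2}{t^2}+\frac{4\,\mathbf E(S\,\partial_Sg-g)}{(m+2)t}.$$
Since $\mathbf E(\delta_G-\delta_\mu)^2/t^2=2k/\{(m+2)(n+2)\}$, the first term is at most $Ck/n^2$.

Let $Q_\nu=|X-\nu|^2\ge S$, and let $\langle\cdot\rangle$ denote averaging under $\pi$. Differentiating (1),
$$(n+2)\,\partial_S\delta^w=1+\tfrac{n+4}2\big(\langle Q\rangle\langle Q^{-1}\rangle-1\big).$$
Moreover,
$$\langle Q\rangle\langle Q^{-1}\rangle-1=\frac12\sum_{\nu,\nu'}\pi_\nu\pi_{\nu'}\frac{(Q_\nu-Q_{\nu'})^2}{Q_\nu Q_{\nu'}}\le\frac{\mathrm{Var}_\pi Q}{S^2}.$$
Since $\delta^w\ge S/(n+2)$, it follows that $S\,\partial_Sg-g\le\min\{\mathrm{Var}_\pi(Q)/S,\langle Q\rangle\}$.

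On $\{S\ge mt/2\}$ use the first bound, together with $\mathbf E\,\mathrm{Var}_\pi Q\le(n+2)^2t^2D$. The complement has probability at most $e^{-cn}$, and there we use $\|\langle Q\rangle\|_2\le Cnt$. Hence $\mathbf E(S\,\partial_Sg-g)\le Ckt/n$, and the result follows. ∎

### A.3 Result of Section 5

In this subsection $n\ge3$ is fixed, and constants need not be absolute. The sufficient statistics are $Y=\sqrt n\bar X\sim N(\theta,t)$ and $S\sim t\chi^2_{n-1}$, which are independent. We write $\phi_t$ for the $N(0,t)$ density, and $\phi=\phi_1$.

For a measure or density on $\mathbb R$, put $\|w\|=\int(1+|x|)^{-4}\,d|w|$. For nonzero $w\ge0$ with $\|w\|<\infty$, extend (1) by
$$\delta^w(y,S)=\frac{\int Q^{-(n+2)/2}\,dw(x)}{(n+2)\int Q^{-(n+4)/2}\,dw(x)},\qquad Q=S+(y-x)^2 .$$
Lebesgue measure gives $\delta_G=S/(n+1)$. Splitting the numerator at $Q=1+S+y^2$ shows that $\delta^w$ is bounded by a polynomial in $(y,S)$. This justifies the differentiations under the integral sign below.

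Call $w$ *safe at $\theta$* if $R(\delta^w;\theta,t)\le2/(n+1)$ for all $t>0$. Safety is preserved when $w$ is multiplied by a positive constant, and when $w$ and $\theta$ undergo a common affine map.

By Fatou's lemma, safety also passes to limits. Suppose $w_i$ is safe at $\theta_i\to\theta$, and $\int f\,dw_i\to\int f\,dw$ for all continuous $f=O((1+|x|)^{-4})$, where $w\ne0$. Then $w$ is safe at $\theta$.

**Lemma A.6** *If $w$ is safe at every point of an open interval $I$, then $w$ has no atom in $\bar I$, and it has a positive concave density on $I$.*

**Proof of Lemma A.6:** The support of $w$ contains $I$. Otherwise $\delta^w$ would be bounded away from zero for $y$ near some $\theta\in I$, and the risk would diverge as $t\to0$.

If $w$ had an atom in $\bar I$, its dilations about that atom would converge to a point mass at $0$, which would be safe at some $\theta\ne0$. The same argument excludes this.

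*Step 1: the average bias.* Let $\chi=\zeta^4$ be a probability density, where $0\le\zeta\in C_c^\infty(I)$, and put $\chi_t=\chi*\phi_t$. By the Cauchy–Schwarz inequality,
$$\int\frac{(\chi_t^{(i)})^2}{\chi_t}\le\int\frac{(\chi^{(i)})^2}{\chi}<\infty,\qquad i=1,2.\tag{11}$$
Put $u=\log t$, $g=\delta^w-\delta_G$, $\bar g(y,u)=\mathbf E\,g(y,S)/t$ and $B(u)=\int\chi_t\bar g\,dy$. Apply the calculation behind (3) conditionally on $Y$, and integrate the safety inequality against $\chi(\theta)$. With $\kappa=4/(n+1)$, this gives
$$0\ge\int\chi_t(\bar g^2+\kappa\,\partial_u\bar g)\,dy=\int\chi_t\bar g^2\,dy+\kappa B'-\frac{\kappa t}2\int\chi_t''\,\bar g\,dy .$$
By (11) and Young's inequality, $\kappa B'+B^2/2\le C_1t^2$.

The function $\tilde B=B-C_1t^2/(2\kappa)$ is therefore nonincreasing. It satisfies $\kappa\tilde B'\le-\tilde B^2/2$ wherever it is positive. A positive value would force an explosion in finite backward time. Hence
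$$B(u)\le Ct^2.\tag{12}$$

*Step 2: an energy bound.* For $z>0$ let
$$H(y,z)=z^{n+1}\int\{z^2+(y-x)^2\}^{-(n+2)/2}\,dw(x),\qquad v=\log H .$$
Direct differentiation gives $H_{yy}+H_{zz}=nH_z/z$, an equation of the type studied by Caffarelli and Silvestre (2007). With $S=z^2$, it also gives
$$zv_z=(n+1)(1-\delta_G/\delta^w)\le(n+1)g/\delta_G.$$
Consequently
$$v_{yy}+v_y^2\le nv_z/z-v_{zz},\qquad z^3v_z\le(n+1)^2g.\tag{13}$$
The first and second derivatives of $v$ are $O(z^{-1})$ and $O(z^{-2})$, uniformly in $y$.

Let $\omega$ be the probability density on $(0,\infty)$ proportional to $z^{-n}\int_0^zx^{2n+1}e^{-x^2/2}dx$, and put $\omega_t(z)=t^{-1/2}\omega(z/\sqrt t)$. Then $\omega'+n\omega/z$ is a positive multiple of $z^{n+1}e^{-z^2/2}$. Integrating by parts and using (13),
$$\int\omega_t\,(v_{yy}+v_y^2)\,dz\le\int v_z\,(\omega_t'+n\omega_t/z)\,dz=\frac C{t^2}\,\mathbf E\{S^{3/2}v_z(y,\sqrt S)\}\le\frac{C(n+1)^2\,\bar g(y,u)}t .$$
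Integrate against $\chi_t(y)$, integrate by parts in $y$, and complete the square. By (11) and (12),
$$\int\omega_t(z)\int\big\{\sqrt{\chi_t}\,v_y-(\sqrt{\chi_t})'\big\}^2dy\,dz\le\int\{(\sqrt\chi)'\}^2dy+Ct .$$
As $t\to0$, the mass of $\omega_t$ beyond $t^{1/4}$ tends to zero. Hence there are $z_t\to0$ with
$$\int\big\{\sqrt{\chi_t}\,v_y(y,z_t)-(\sqrt{\chi_t})'\big\}^2dy\le\int\{(\sqrt\chi)'\}^2dy+o(1).\tag{14}$$

*Step 3: the limit.* On each compact interval where $\chi>0$, (14) bounds $v_y(\cdot,z_t)$ in $L^2$. Also $H(\cdot,z_t)$ converges vaguely to a positive multiple of $w$, whose support contains $I$. So $v(\cdot,z_t)$ is bounded on that interval in the Sobolev space $W^{1,2}$. It therefore converges there, uniformly and weakly in $W^{1,2}$, to a function $v_0$ such that $e^{v_0}$ is proportional to the density of $w$.

Since $\chi$ was arbitrary, $v_0\in W^{1,2}_{\rm loc}(I)$. Weak lower semicontinuity in (14) gives
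$$\int\{\chi\,(v_0')^2-\chi'v_0'\}\,dy\le0 .$$
By approximation this holds for all nonnegative $\chi\in W^{1,2}$ with compact support in $I$. Taking $\chi=\xi e^{v_0}$, with $0\le\xi\in C_c^\infty(I)$, gives $\int\xi'\,(e^{v_0})'\ge0$. Thus $e^{v_0}$ is concave. ∎

The last lemma computes the first variation of the risk at Lebesgue measure.

**Lemma A.7** *Uniformly over $|\theta|\le1$ and functions $f\ge-1$ with $\|f\|$ small,*
$$R(\delta^{1+f};\theta,1)\ge\frac2{n+1}+\int K(x-\theta)f(x)\,dx-C\|f\|^{3/2}.$$
*Here $K$ is even and continuous, $K(x)=O(|x|^{-5})$, and $\int K=0$. The function $\lambda(a)=\int_a^\infty K$ is positive on $(0,\infty)$, and $\lambda(a)\ge ca$ on $[0,1]$.*

**Proof of Lemma A.7:** We have $\delta^{1+f}=\delta_G(1+U_1)/(1+U_2)$. Here $U_1$ and $U_2$ are the averages of $f$ under the probability densities proportional to $Q^{-(n+2)/2}$ and $Q^{-(n+4)/2}$. Both are bounded in absolute value by $\|f\|G$, where
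$$G=C(1+|Y|+\sqrt S)^4/\sqrt S .$$
On the event $\|f\|G\le1/2$, use
$$(\delta^{1+f}-1)^2\ge(\delta_G-1)^2+2(\delta_G-1)\delta_G(U_1-U_2)-C|\delta_G-1|\,\delta_G\|f\|^2G^2 .$$
On its complement, bound the loss below by zero. Since $n\ge3$, both $\mathbf E\{(\delta_G-1)^2G^{3/2}\}$ and $\mathbf E\{|\delta_G-1|\,\delta_GG^2\}$ are finite. Markov's inequality then yields the asserted bound, with linear term $2\mathbf E\{(\delta_G-1)\delta_G(U_1-U_2)\}$.

The two densities are mixtures of $N(Y,S/W)$ over $W\sim\chi^2_{n+1}$ and $W\sim\chi^2_{n+3}$, respectively. The $\chi^2_{d+2}$ density is $x/d$ times the $\chi^2_d$ density. So, with $W,W'$ independent $\chi^2_{n+1}$ variables,
$$K(x)=\frac{2(n-1)}{n+1}\,\mathbf E\Big[\Big(\frac{W'}{n+1}-1\Big)\Big(1-\frac W{n+1}\Big)\phi_{1+W'/W}(x)\Big].$$
The ratio $\beta=W/(W+W')$ has the Beta$(\frac{n+1}2,\frac{n+1}2)$ law and is independent of $W+W'$. Given $\beta$, the product of the two parentheses has mean $1-4\frac{n+2}{n+1}\beta(1-\beta)$. Hence, for some $c>0$,
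$$K(x)=c\int_0^1P'(\beta)\sqrt\beta\,\phi(x\sqrt\beta)\,d\beta,\qquad P(\beta)=\{\beta(1-\beta)\}^{(n+1)/2}(1-2\beta).$$
This formula gives evenness, continuity, $\int K=0$ and $K(x)=O(|x|^{-(n+2)})$. Integration by parts gives
$$\lambda(a)=\frac{ca}2\int_0^1P(\beta)\,\beta^{-1/2}\phi(a\sqrt\beta)\,d\beta .$$
Now $P(1-\beta)=-P(\beta)$, $P>0$ on $(0,1/2)$, and $\beta^{-1/2}\phi(a\sqrt\beta)$ is strictly decreasing in $\beta$. The last integral is therefore positive for every $a\ge0$. It is also continuous in $a$. ∎

**Proof of Theorem 5.1:** The maximal risk is lower semicontinuous in $w$, so the minimum is attained. By scale invariance we may take the candidate values of $\theta$ to be $i/N$.

Suppose the theorem is false. Then, for arbitrarily large $L$, there are arbitrarily large $N$ for which some weights are safe at every candidate value. We take three limits, each along a subsequence.

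First let $N\to\infty$. This gives a probability measure $w_L$ on $\{1\le|x|\le L\}$ that is safe throughout that set. By Lemma A.6 it has a density, which is concave on each of the two intervals. Normalize it so that $\max\{w_L(2),w_L(-2)\}=1$. Concavity gives $w_L(x)\le2(1+|x|)$ for $L\ge3$.

Next let $L\to\infty$. The densities converge in $\|\cdot\|$ to a nonzero density $w$ that vanishes on $(-1,1)$ and is safe at all $|\theta|\ge1$. On each of the two half-lines $w$ is concave and nonnegative, and hence nondecreasing in $|x|$.

Finally put
$$w^{(M)}(x)=\frac{w(Mx)}{\max\{w(M),w(-M)\}},\qquad M\ge4,$$
and let $M\to\infty$. These densities are monotone on each side of zero, bounded by $2(1+|x|)$, and safe at all $|\theta|\ge1/M$. By Helly's theorem they converge in $\|\cdot\|$. The limit is at most $1$ on $[-1,1]$, at least $1$ on a half-line, and safe everywhere. By Lemma A.6 it is concave on $\mathbb R$, so it equals $1$. Thus $f=w^{(M)}-1$ satisfies $0<\|f\|\to0$.

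After a reflection if necessary, $w^{(M)}(1)=1$. Write
$$f=f_0-s\,I\{x<0\},\qquad s=1-w^{(M)}(-1)\ge0,\qquad e=\int_{-1}^1|f_0| .$$
On each side of zero, $f_0$ is nondecreasing in $|x|$, vanishes at $|x|=1$, and is concave for $|x|\ge1/2$. Therefore $|f_0(\pm1/2)|\le2e$, and $0\le f_0(x)\le4e(|x|-1)$ for $|x|\ge1$. It follows that
$$\|f_0\|\le Ce,\qquad\|f\|\le C(e+s).$$
Since $\int_0^\infty K=0$, Lemma A.7 gives
$$\int_0^\infty Kf_0=\int_0^\infty\lambda(a)\,df_0(a)\ge c\int_0^1a\,df_0(a)=c\int_0^1|f_0| .$$
The negative half-line is treated in the same way, so $\int Kf_0\ge ce$.

The continuity and decay of $K$ imply that $\sup_x(1+|x|)^4|K(x+h)-K(x)|\to0$ as $h\to0$. Hence, for a small $h>0$ that does not depend on $M$,
$$\int K(x+h)f(x)\,dx\ge\frac{ce}2+s\lambda(h)\ge c'\|f\| .$$
By Lemma A.7, the risk for the density $w^{(M)}$ at $(\theta,t)=(-h,1)$ exceeds $2/(n+1)$ when $M$ is large. But $w^{(M)}$ is safe at $-h$ once $M\ge1/h$. This contradiction proves the theorem. ∎
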